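# On the Price of Translation Invariance for Partitioning Estimates of a Regression Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a grid fixed in advance, the histogram estimate of the second moment of the regression function has normal fluctuations of order $n^{-1/2}$, however rough that function is. We show that this property is lost under every translation equivariant rule that builds cells of non-degenerate shape from the observation vectors. For an average over $T$ conditionally independent partitions of $\mathbb R^d$ with cells of size $h$, and for regression functions with modulus of continuity $\omega$, the unavoidable additional fluctuation has the exact order
$$\omega(h)^2\min\left\{\sqrt{h^d/T},\ 1/(h\sqrt n)\right\}.$$
A central limit theorem free of smoothness conditions is attainable if and only if $T$ is at least of the order of the number of points in a cell.

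**Keywords:** regression functional, central limit theorem, data-dependent partition, translation equivariance, random forest

## 1. Introduction

This paper asks whether the central limit theorem of Györfi and Walk (2015) needs the arbitrarily chosen origin of its grid. It does. A partitioning rule that has no preferred origin adds a fluctuation which, for rough regression functions, is much larger than $n^{-1/2}$. We determine the smallest possible order of this fluctuation, and the number of partitions over which one has to average to remove it. The lower bound rests on the fact that a sample determines its own location only up to $n^{-1/2}$.

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$, let $Y$ be square integrable, and put $m(x)=\mathbb E\{Y\mid X=x\}$. The functional
$$S^*=\int m(x)^2\mu(dx)$$
determines the smallest mean squared error $\mathbb E\{Y^2\}-S^*$ of any predictor of $Y$. Györfi and Walk estimate $S^*$ on a deterministic cubic partition. Centered at its mean, their estimate is asymptotically normal without any continuity assumption on $m$.

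The value of this estimate changes when a constant is added to a feature. Many partitions in common use do not have this defect: one centers the features before binning, or uses quantile bins, median trees or stationary random partitions. It is natural to look for a rule of this kind that keeps the limit theorem.

Earlier work does not decide whether there is one. Nobel (1996) proved consistency for general data-dependent partitions, and Pollard (1979) showed that data-dependent cells leave the limit laws of chi-square statistics unchanged. For quantile bins, Hsing and Carroll (1992) and Zhu and Ng (1995) proved asymptotic normality of the closely related sliced inverse regression estimate under conditions on the variation of the regression curve. Portier (2014) described the effect of random bin edges when the number of bins is fixed. Nearest neighbor statistics are translation invariant and obey central limit theorems without smoothness conditions (Devroye et al., 2018; Lin and Han, 2022), but they use a single neighbor, and their variance involves constants that depend on the dimension.

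Averaging over shifted grids in order to remove the origin goes back to Scott (1985). Arlot and Genuer (2014) found how many trees certain purely random forests need to reach the risk of the infinite forest, and Mentch and Hooker (2016) accounted for the number of trees in pointwise limit theorems.

In contrast to limit theorems for particular constructions, our lower bound holds for all equivariant rules at once, in every dimension, and explicit rules attain it.

## 2. Equivariant Splitting Estimates

Let $(X_i,Y_i)$ and $(X_i',Y_i')$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Put
$$\mu_n(A)=\frac1n\sum_{i=1}^n\mathbb I_{\{X_i\in A\}},\qquad \nu_n(A)=\frac1n\sum_{i=1}^n\mathbb I_{\{X_i\in A\}}Y_i,$$
and define $\mu_n'$ and $\nu_n'$ likewise from the second sample. For a countable Borel partition $\mathcal P$ of $\mathbb R^d$, the splitting estimate is
$$S_n(\mathcal P)=\sum_{A\in\mathcal P}\nu_n'(A)\frac{\nu_n(A)}{\mu_n(A)},\tag{1}$$
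with $0/0=0$. Throughout,
$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty.\tag{2}$$
Let $S_n$ be the estimate on a deterministic grid of width $h_n$. If $\mu$ is non-atomic with bounded support and $\mathbb E\{|Y|^3\mid X\}$ is bounded, Györfi and Walk (2015) show that
$$\sqrt n\,(S_n-\mathbb E S_n)\stackrel{\mathcal D}{\to}N(0,\sigma^2),\qquad \sigma^2=2\mathbb E\{Y^2m(X)^2\}-(S^*)^2-\mathbb E\{m(X)^4\}.\tag{3}$$
Here $\sigma^2$ is the variance of $U_n+V_n$, where
$$U_n=\frac1{\sqrt n}\sum_{i=1}^n\big(Y_i'm(X_i')-S^*\big),\qquad V_n=\frac1{\sqrt n}\sum_{i=1}^n m(X_i)\big(Y_i-m(X_i)\big).$$

A simple example shows that the choice of cells matters. Let $X$ be uniform on $[-1/2,1/2]$ and $Y=\mathbb I_{\{X>0\}}$. Cut the line at every $k$-th order statistic of the first sample, where $n/k$ is even and $k/\sqrt n\to\infty$. Put $J=\#\{i:X_i\le0\}-n/2$, and let $A^+$ be the positive part of the cell containing $0$. With probability tending to one, $0<|J|<k$, and then
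$$S_n=\mu_n'((0,\infty))-\frac{\mu_n'(A^+)}{\mu_n(A^+)}\cdot\frac{|J|(k-|J|)}{nk}.$$
The ratio $\mu_n'(A^+)/\mu_n(A^+)$ tends to one in probability, since $A^+$ is an interval that starts at $0$ and holds a diverging number of points. So $\sqrt n(S_n-S^*)$ has the non-normal limit $(N_1-|N_2|)/2$, with $N_1,N_2$ independent standard normal.

We now allow general rules. Write $\mathbf X=(X_1,\dots,X_n,X_1',\dots,X_n')$. A *rule* produces a partition $\mathcal P_n(\mathbf X,\Theta)$, where $\Theta$ is a randomization independent of the data. The usual measurability is assumed. The rule is *equivariant* if
$$\mathcal P_n(\mathbf x+v,\Theta)\stackrel{\mathcal D}{=}\mathcal P_n(\mathbf x,\Theta)+v\qquad\text{for all }\mathbf x\text{ and all }v\in\mathbb R^d,\tag{4}$$
where $v$ is added to every point and to every cell.

Let $A_n(x)$ be the cell containing $x$, and let $B(x,r)$ be the closed Euclidean ball. The rule has *cells of size $h_n$* if, for some $0<a<1$ and for $X$ independent of $(\mathbf X,\Theta)$,
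$$\liminf_{n\to\infty}\mathbb P\big\{B(X,ah_n)\subset A_n(X)\subset B(X,h_n/a)\big\}>0.\tag{5}$$
This restricts only a positive fraction of the cells, and even these need not be convex.

For i.i.d. copies $\Theta_1,\dots,\Theta_{T_n}$ of $\Theta$, we study
$$S_n=\frac1{T_n}\sum_{j=1}^{T_n}S_n\big(\mathcal P_n(\mathbf X,\Theta_j)\big).\tag{6}$$
The case $T_n=1$ is a single partition, and the case $T_n>1$ is a random forest.

The lower bound holds for every design such that
$$\mu\text{ has a density }f,\text{ and }\sqrt f\text{ is Lipschitz on }\mathbb R^d\text{ with bounded support.}\tag{7}$$
Under (7), the following rules satisfy (4) and (5).

- A cubic grid of width $h_n$ whose origin is uniformly random, or is any equivariant location statistic.
- The stationary Mondrian partition with lifetime $1/h_n$. The distances from a point to the faces of its cell are independent exponentials with mean $h_n$ (see Mourtada et al., 2020).
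- If $f$ is a product density, the median tree (Devroye et al., 1996, Chapter 20) that cycles through the coordinates and has $h_n^{-d}$ leaves. To see (5), transform the marginals to uniform ones. A cut through $N$ points divides a side in the proportion $1/2+O(N^{-1/2})$, with the error measured in $L_1$. By (2), these errors sum to $o(1)$ along a branch. The transformation is bi-Lipschitz near each point where $f>0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. Let $\mathcal H_\omega$ be the set of all $m:\mathbb R^d\to[-1,1]$ with $|m(x)-m(y)|\le\omega(|x-y|)$. It is complete in the supremum metric. Put
$$\lambda_n=\omega(h_n)^4\min\left\{\frac{nh_n^d}{T_n},\ \frac1{h_n^2}\right\}.\tag{8}$$

**Theorem 1** *Assume (2) and (7), and consider any equivariant rule with cells of size $h_n$. Let $Y=m(X)+\xi$, where the distribution of $(X,\xi)$ is fixed and $\mathbb E\{\xi\mid X\}=0$. There is a constant $c>0$ with the following property. For every modulus $\omega$ and every infinite set $\mathcal N$ of sample sizes, all $m$ in a dense $G_\delta$ subset of $\mathcal H_\omega$ satisfy*
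$$\inf_{b\in\mathbb R}\mathbb P\left\{\sqrt n\,|S_n-b|>c\sqrt{\lambda_n}\right\}\ge c\qquad\text{for infinitely many }n\in\mathcal N.\tag{9}$$

The function $m$ in (9) does not change with $n$, and every deterministic centering is allowed. The bound is attained under the condition
$$\mathbb E\{Y^2\mid X\}\le C_0<\infty.\tag{10}$$

**Theorem 2** *Assume (2), (7) and (10). There is an equivariant rule with cells of size $h_n$, defined in terms of $n$, $h_n$ and $T_n$ only, such that for every modulus $\omega$ and every $m\in\mathcal H_\omega$,*
$$\mathbb E\left|\sqrt n\,(S_n-\mathbb ES_n)-U_n-V_n\right|\le C\sqrt{\lambda_n}+o(1),\tag{11}$$
*where $C$ depends only on $d$, $f$ and $C_0$.*

Two constructions are used, one for each term of the minimum in (8).

- The *dead leaves partition* is due to Matheron; see Bordenave et al. (2006). Each point $(z,s)$ of a unit Poisson process on $\mathbb R^d\times(0,\infty)$ represents a leaf $B(z,h_n)$ that arrives at time $s$. Two points belong to the same cell if the same leaf is the first to cover both.
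- The *anchored grid* is the cubic grid of width $h_n$ with origin $\bar X_n+\Theta/\sqrt n$. Here $\bar X_n$ is the mean of $X_1,\dots,X_n$, and $\Theta$ has independent standard Laplace coordinates.

With enough partitions, no condition on the smoothness of $m$ or of $\mu$ remains.

**Theorem 3** *Assume (2) and (10), and let $\mu$ be arbitrary. If*
$$n\sup_x\mu(B(x,h_n))=O(T_n),$$
*then the estimate (6) built from dead leaves partitions satisfies (3), and $\mathbb ES_n\to S^*$.*

Together the three theorems give a complete criterion.

**Corollary 4** *Assume (2) and (7), and consider the equivariant rules with cells of size $h_n$.*

*(i) Some such rule satisfies (3) for all $Y$ with (10) and $m\in\mathcal H_\omega$ if and only if $\lambda_n\to0$.*

*(ii) Some such rule satisfies (3) for all $Y$ with (10) if and only if $nh_n^d=O(T_n)$. Otherwise, and in particular for $T_n=1$, every such rule admits a bounded $Y$ with continuous $m$ for which $\sqrt n(S_n-b_n)$ is not tight for any constants $b_n$.*

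Consider a single partition with $h_n\ge n^{-1/(d+2)}$; this includes the usual width for Lipschitz regression. For $\omega(\delta)=\delta^\beta$ with $0<\beta<1$ we get $\lambda_n=h_n^{4\beta-2}$. So (3) is attainable on the Hölder class exactly when $\beta>1/2$, in every dimension. For $\beta<1/2$, the fluctuations of every rule exceed $n^{-1/2}$ by a factor of order $h_n^{2\beta-1}$ along a subsequence, for a typical $m$ in the class.

The two terms in (8) have a simple meaning. A cell contributes up to $\omega(h_n)^2h_n^d$ to the approximation error, and the amount depends on where its boundary falls. If the boundaries vary freely from one realization to another, these $h_n^{-d}$ contributions add up to the first term. If they vary little, equivariance makes them move together by the location error $n^{-1/2}$, which is a fraction $1/(h_n\sqrt n)$ of a cell. This gives the second term. Theorem 1 says that no rule escapes both effects.

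The proof of Theorem 1 applies unchanged, with $\mu_n'=\mu_n$, to the unsplit estimate $\sum_A\nu_n(A)^2/\mu_n(A)$. We make no claim about rules that use the responses, or about ensembles whose members are not conditionally independent.

## 3. Proof of Theorem 1

We write $h=h_n$ and $T=T_n$, and assume $h\le1$. The letter $C$ denotes constants that depend neither on $n$ nor on the number $\epsilon$ below. Put $\mu_n(g)=\int g\,d\mu_n$ and introduce the symmetric bilinear forms
$$K_j(\phi,\psi)=\sum_{A\in\mathcal P_n(\mathbf X,\Theta_j)}\frac{\mu_n'(\phi\mathbb I_A)\mu_n(\psi\mathbb I_A)+\mu_n(\phi\mathbb I_A)\mu_n'(\psi\mathbb I_A)}{2\mu_n(A)},\qquad K=\frac1T\sum_{j=1}^TK_j.$$
Let $S_n[m]$ be the estimate computed from the responses $m(X_i)+\xi_i$ and $m(X_i')+\xi_i'$. The partitions do not depend on $m$, so
$$\tfrac12S_n[m+u]+\tfrac12S_n[m-u]-S_n[m]=K(u,u).\tag{12}$$

Let $\mathcal F_n$ be the set of functions $\mathbb R^d\to[-1,1]$ with Lipschitz constant at most $1/h$. We have $|K_j(\phi,\psi)|\le1$ for $\phi,\psi\in\mathcal F_n$. Put
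$$\tau=\tau_n=\min\left\{\sqrt{h^d/T},\ 1/(h\sqrt n)\right\},$$
so that $\lambda_n=n\,\omega(h)^4\tau^2$. The main part of the proof is the following statement.

**Proposition 5** *There is an $\epsilon>0$ such that, for all large $n$, some $g_n\in\mathcal F_n$ satisfies*
$$\mathbb P\{|K(g_n,g_n)-b|>\epsilon\tau_n\}>\epsilon\qquad\text{for every }b\in\mathbb R.\tag{13}$$

We first deduce the theorem, by the category argument familiar from the Banach–Steinhaus theorem. Let $\tilde S_n[m]$ and $\tilde K$ be computed from an independent copy of the data and of the randomization. Let $F_N$ be the set of $m\in\mathcal H_\omega$ such that
$$\mathbb P\left\{|S_n[m]-\tilde S_n[m]|>\epsilon\,\omega(h_n)^2\tau_n/32\right\}\le\epsilon/3\qquad\text{for all }n\in\mathcal N,\ n\ge N.$$
Since $S_n[m]$ is continuous in $m$, Fatou's lemma shows that $F_N$ is closed.

Suppose that $F_N$ has an interior point. After smoothing by convolution and multiplying by a constant $\theta<1$ close to one, we obtain an interior point $m_0\in\theta\mathcal H_\omega$ that is Lipschitz. Put $u_n=\omega(h)g_n/4$. Concavity of $\omega$ gives
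$$|u_n(x)-u_n(y)|\le\tfrac14\omega(h)\min\{2,|x-y|/h\}\le\tfrac12\min\{\omega(h),\omega(|x-y|)\}.$$
Because $\omega(\delta)/\delta\to\infty$, there is a $\delta_0>0$ with $|m_0(x)-m_0(y)|\le\omega(|x-y|)/2$ for $|x-y|\le\delta_0$. For large $n$, also $\omega(h)/2\le(1-\theta)\min\{1,\omega(\delta_0)\}$. Treating $|x-y|\le\delta_0$ and $|x-y|>\delta_0$ separately, we see that $m_0\pm u_n\in\mathcal H_\omega$.

As $u_n\to0$ uniformly, $m_0\pm u_n\in F_N$ for large $n$. Then (12) yields
$$\mathbb P\{|K(g_n,g_n)-\tilde K(g_n,g_n)|>\epsilon\tau_n\}\le\epsilon$$
for large $n\in\mathcal N$. Conditioning on $\tilde K$ gives a contradiction to (13).

By Baire's theorem, the complement of $\bigcup_NF_N$ is a dense $G_\delta$ set. For $m$ in this set, the inequality defining $F_N$ fails for infinitely many $n\in\mathcal N$. For these $n$, the triangle inequality gives (9) with $c=\epsilon/64$.

**Proof of Proposition 5.**
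Put $R=h/a$ and $r=ah/2$. Let $G_z$ be the event that the cell $A$ of $z$ in the first partition satisfies $B(z,2r)\subset A\subset B(z,R)$. By (5), there is a $\delta>0$ such that, for large $n$,
$$\int_{\{f\ge\delta\}}\mathbb P\{G_z\}f(z)\,dz\ge\delta.$$
Average over the translates of the lattice $8R\,\mathbb Z^d$. Since $f$ is bounded and has bounded support, we find a deterministic set $\Lambda=(z_0+8R\,\mathbb Z^d)\cap\{f\ge\delta\}$ with
$$\sum_{z\in\Lambda}\mathbb P\{G_z\}\ge h^{-d}/C\qquad\text{and}\qquad\#\Lambda\le Ch^{-d}.\tag{14}$$

For $z\in\Lambda$, put $\phi_z(x)=(r-|x-z|)_+/h$. These functions have disjoint supports, and $\sum_zs_z\phi_z\in\mathcal F_n$ for every sign vector $s\in\{-1,1\}^\Lambda$. Let $\psi\in\mathcal F_n$ be the triangular wave in the first coordinate, of period $8R$, such that for all $z\in\Lambda$
$$\psi(x)=\frac{x^{(1)}-z^{(1)}}{2R}\qquad\text{if }|x^{(1)}-z^{(1)}|\le2R.$$
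Write $g^v(x)=g(x+v)$ and $t=(r,0,\dots,0)$. Define random vectors in $\mathbb R^\Lambda$ by
$$W_z^{(j)}=K_j(\phi_z^t,\psi^t)-K_j(\phi_z,\psi),\qquad W=\frac1T\sum_{j=1}^TW^{(j)}.$$
By bilinearity, $|\langle s,W^{(j)}\rangle|\le2$ for all sign vectors $s$. Thus $\|W^{(j)}\|_1\le2$.

We show that there is a constant $c_1>0$ such that, for all large $n$,
$$\mathbb E\|W^{(1)}\|_1\ge c_1.\tag{15}$$
We also show that if $0<\epsilon<1/8$ and no $g_n\in\mathcal F_n$ satisfies (13), then
$$\|\mathbb EW\|_1\le C\epsilon,\tag{16}$$
$$\mathbb E\|W-\mathbb EW\|_1\le C\epsilon,\tag{17}$$
$$\mathbb E\|W^{(1)}-W\|_1\le C\epsilon.\tag{18}$$
For small enough $\epsilon$ these four relations are incompatible, which proves the proposition.

**Proof of (15).**
Suppose that $G_z$ occurs and that the cell $A$ of $z$ has $\mu_n(A)>0$. Both $\phi_z$ and $\phi_z^t$ vanish outside $A$. On $A$ we have $\psi^t=\psi+\eta$, where $\eta=r/(2R)=a^2/4$. With $\rho=\mu_n'(A)/\mu_n(A)$, we get
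$$\begin{aligned}
2W_z^{(1)}&=\eta\,\mu_n'(\phi_z^t)+\eta\rho\,\mu_n(\phi_z^t)+\frac{\mu_n(\psi\mathbb I_A)}{\mu_n(A)}\mu_n'(\phi_z^t-\phi_z)+\frac{\mu_n'(\psi\mathbb I_A)}{\mu_n(A)}\mu_n(\phi_z^t-\phi_z)\\
&\ge\eta\,\mu_n'(\phi_z^t)-|\mu_n'(\phi_z^t-\phi_z)|-\rho\,|\mu_n(\phi_z^t-\phi_z)|.
\end{aligned}$$
Moreover, $\rho\le\mu_n'(B(z,R))/\mu_n(B(z,2r))$. The resulting lower bound no longer involves the partition.

The number $\kappa=h^{-d}\int\phi_z(x)dx$ is a positive constant. Each of
$$h^{-d}\mu_n(\phi_z),\quad h^{-d}\mu_n(\phi_z^t),\quad h^{-d}\mu_n'(\phi_z),\quad h^{-d}\mu_n'(\phi_z^t)$$
has mean $\kappa f(z)+O(h)$ and variance $O(1/(nh^d))$, uniformly in $z\in\Lambda$. The same calculation for the two balls shows that, with probability tending to one uniformly in $z\in\Lambda$, we have $\mu_n(B(z,2r))>0$ and the bound on $\rho$ is at most $2a^{-2d}$. By Chebyshev's inequality,
$$\mathbb P\{W_z^{(1)}\ge\eta\kappa\delta h^d/4\}\ge\mathbb P\{G_z\}-o(1)$$
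uniformly in $z\in\Lambda$. Summing over $z$ and using (14) gives (15).

**Proof of (16).**
By assumption, for each $g\in\mathcal F_n$ the variable $K(g,g)$ lies in a deterministic interval of length $2\epsilon\tau$ with probability at least $1-\epsilon$. Fix a sign vector $s$ and put $\phi=\sum_zs_z\phi_z$. We have
$$K(\phi,\psi)=K\left(\tfrac{\phi+\psi}2,\tfrac{\phi+\psi}2\right)-K\left(\tfrac{\phi-\psi}2,\tfrac{\phi-\psi}2\right),$$
and $\mathcal F_n$ is closed under translations. So for every $v\in\mathbb R^d$ there is a deterministic interval $I_v$ of length $4\epsilon\tau$ with
$$\mathbb P\{K(\phi^v,\psi^v)\in I_v\}\ge1-2\epsilon.\tag{19}$$

We compare these intervals by Le Cam's two-point argument. (See Derumigny and Schmidt-Hieber (2023) for the systematic use of such comparisons in lower bounds on variances.) By (4), the law of $K(\phi^v,\psi^v)$ is the law that $K(\phi,\psi)$ has when $\mathbf X$ is replaced by $\mathbf X+v$. By (7) and the Hellinger bound for product measures, the total variation distance between the laws of $\mathbf X+v$ and $\mathbf X+v'$ is at most
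$$\left(2n\int\left(\sqrt{f(x-v)}-\sqrt{f(x-v')}\right)^2dx\right)^{1/2}\le C\sqrt n\,|v-v'|.$$
If this is at most $1/2$, the probabilities of $I_v$ and $I_{v'}$ under the law of $K(\phi^v,\psi^v)$ add up to at least $3/2-4\epsilon>1$. Hence the two intervals meet.

We can pass from $0$ to $t$ in at most $1+C\sqrt n\,h$ such steps. Therefore
$$|\langle s,\mathbb EW\rangle|\le\mathbb E|K(\phi^t,\psi^t)-K(\phi,\psi)|\le4\epsilon\tau(2+C\sqrt n\,h)+8\epsilon\le C\epsilon,$$
because $\tau\le1$ and $\tau\sqrt n\,h\le1$. Maximizing over $s$ gives (16).

**Proof of (17).**
By (19) with $v=0$ and $v=t$, the variable $\langle s,W\rangle$ lies in a deterministic interval of length $8\epsilon\tau$ with probability at least $1-4\epsilon$. So every random vector $\tilde W$ with the law of $W$, independent of $W$ or not, satisfies
$$\mathbb P\{|\langle s,W-\tilde W\rangle|>8\epsilon\tau\}\le8\epsilon\qquad\text{for every sign vector }s.\tag{20}$$
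Take $\tilde W$ independent of $W$, and average (20) over uniformly random $s$. Lemma 6 below, applied to an array with one row, gives
$$\mathbb P\{\|W-\tilde W\|_2>16\epsilon\tau\}\le128\epsilon.$$
Since $\|W-\tilde W\|_1\le4$, the inequalities of Jensen and Cauchy–Schwarz imply
$$\mathbb E\|W-\mathbb EW\|_1\le\mathbb E\|W-\tilde W\|_1\le16\epsilon\tau\sqrt{\#\Lambda}+512\epsilon\le C\epsilon.$$

**Proof of (18).**
Now compute $\tilde W^{(j)}$ and $\tilde W$ from the same $\mathbf X$ and from fresh randomizations. Put $w_{jz}=(W_z^{(j)}-\tilde W_z^{(j)})/T$. Given $\mathbf X$, the rows of the array $w$ are independent and symmetric. Hence, for independent random signs $s_j'$,
$$\langle s,W-\tilde W\rangle\stackrel{\mathcal D}{=}\sum_{j,z}s_j's_zw_{jz}.$$
As before, (20) and Lemma 6 give $\mathbb P\{\|w\|_2>16\epsilon\tau\}\le128\epsilon$, where norms of arrays are taken entrywise. We have $\|w\|_1\le4$ and $\tau\le\sqrt{h^d/T}$, so
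$$\mathbb E\|W^{(1)}-\tilde W^{(1)}\|_1=\mathbb E\|w\|_1\le16\epsilon\tau\sqrt{T\,\#\Lambda}+512\epsilon\le C\epsilon.$$
For $j\ne1$, the pair $(W^{(1)},W^{(j)})$ has the law of $(W^{(1)},\tilde W^{(1)})$. Therefore
$$\mathbb E\|W^{(1)}-W\|_1\le\frac1T\sum_{j=1}^T\mathbb E\|W^{(1)}-W^{(j)}\|_1\le C\epsilon.$$
This proves Proposition 5, and with it Theorem 1. ∎

## 4. Proofs of Theorems 2 and 3 and of Corollary 4

Let $\|\cdot\|$ be the norm of $L_2(\mu)$, and put $\nu(A)=\int_Am\,d\mu$. For a deterministic partition $\mathcal P$, let $\bar m$ be the function equal to $\bar m_A=\nu(A)/\mu(A)$ on the cell $A$, and put
$$q_A=(1-\mu(A))^n,\qquad\ell(\mathcal P)=\sum_{A\in\mathcal P}\min\{\mu(A),1/n\}.$$
By (10), $m^2\le C_0$ and $\bar m^2\le C_0$. The mean of the estimate (1) is
$$b(\mathcal P)=\sum_A\mu(A)\bar m_A^2(1-q_A)=S^*-\|m-\bar m\|^2-\sum_A\mu(A)\bar m_A^2q_A.\tag{21}$$
Approximating $m$ in $L_2(\mu)$ by a uniformly continuous function shows that $\|m-\bar m\|\to0$, uniformly over all partitions whose cells have diameter $O(h)$.

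We need three bounds. The first is a quantitative form of the theorem of Györfi and Walk: for every deterministic $\mathcal P$,
$$\mathbb E\left(\sqrt n\,(S_n(\mathcal P)-b(\mathcal P))-U_n-V_n\right)^2\le C\left(\|m-\bar m\|^2+\ell(\mathcal P)\right).\tag{22}$$
Second, put $p_n=\sup_x\mu(B(x,h))$. For every $\mu$, the dead leaves partition $\mathcal P$ satisfies
$$\mathbb E\,\ell(\mathcal P)\to0\qquad\text{and}\qquad n\,\mathbb Var(b(\mathcal P))\le Cnp_n\,\mathbb E\int(m-\bar m)^4d\mu+o(1).\tag{23}$$
Third, let $\mathcal G_t$ be the grid of width $h$ with origin $t$. Under (7), for $m\in\mathcal H_\omega$,
$$|b(\mathcal G_t)-b(\mathcal G_{t'})|\le C\left(\frac{\omega(h)^2}h+\frac1{nh^{d+1}}+h\right)|t-t'|.\tag{24}$$

**Proof of Theorem 3.**
Dead leaves partitions are independent of the data, and their cells have diameter at most $2h$. Apply (22) conditionally to each of the $T$ partitions, and apply (23) to the average of the $T$ independent values of $b$. This gives
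$$\mathbb E\left(\sqrt n\,(S_n-\mathbb ES_n)-U_n-V_n\right)^2\le C\,\frac{np_n}T\,\mathbb E\int(m-\bar m)^4d\mu+o(1).\tag{25}$$
The integral is at most $4C_0\|m-\bar m\|^2$, so the right side tends to zero. The classical central limit theorem for $U_n+V_n$ now gives (3). Since $\mu(A)q_A\le\min\{\mu(A),1/n\}$, relations (21) and (23) also give $\mathbb ES_n\to S^*$.

**Proof of Theorem 2.**
If $nh^d/T\le h^{-2}$, use dead leaves partitions. They are stationary, so (4) holds. The first leaf that meets $B(x,h/2)$ has a center uniformly distributed on $B(x,3h/2)$, and thus covers $B(x,h/2)$ with probability $3^{-d}$. This gives (5) with $a=1/2$. Finally $p_n\le Ch^d$ and $|m-\bar m|\le2\omega(h)$ $\mu$-a.e., so (25) implies (11).

If $nh^d/T>h^{-2}$, use anchored grids, which clearly satisfy (4). The points within distance $ah$ of the boundaries of any grid have $\mu$-measure at most $Ca$, so (5) holds for small $a$. Put
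$$t_0=\mathbb EX,\qquad t^*=t_0+\Theta/\sqrt n,\qquad\hat t=\bar X_n+\Theta/\sqrt n,$$
and
$$\Delta(t)=\sqrt n\,\big(S_n(\mathcal G_t)-b(\mathcal G_{t_0})\big)-U_n-V_n.$$
In the present case $1/(nh^{d+1})\le h$. Since $t^*$ is independent of the data, (22) and (24) give
$$\mathbb E\Delta(t^*)^2\le C\omega(h)^4/h^2+o(1)=C\lambda_n+o(1).$$
Given the data, the density of $\hat t$ is at most $H=\exp(\sqrt n\,\|\bar X_n-t_0\|_1)$ times the density of $t^*$. As $X$ is bounded, Hoeffding's lemma yields $\mathbb EH^2\le C$. Thus
$$\mathbb E|\Delta(\hat t)|\le\mathbb E\{H|\Delta(t^*)|\}\le C\sqrt{\lambda_n}+o(1).$$
The same bound holds for the average over the $T$ grids. Replacing $b(\mathcal G_{t_0})$ by $\mathbb ES_n$ at most doubles it, because $U_n+V_n$ has mean zero. This proves (11).

**Proof of (22).**
Let $m_n=\nu_n(A)/\mu_n(A)$ on $A$, and put $N_A=n\mu_n(A)$ and $E_A=\sum_{i:X_i\in A}(Y_i-\bar m_A)$. Condition on the cells in which $X_1,\dots,X_n$ fall. Then the $E_A$ are independent and centered, with variances at most $C_0N_A$. By Lemma 7,
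$$\mathbb E\|m_n-\bar m\|^2\le\sum_A\mu(A)\,\mathbb E\frac{2C_0}{N_A+1}\le2C_0\ell(\mathcal P).$$
Conditioning on the first sample, we obtain
$$\mathbb E\left(\sqrt n\Big(S_n(\mathcal P)-\int mm_n\,d\mu\Big)-U_n\right)^2\le C_0\,\mathbb E\|m_n-m\|^2\le C\left(\|m-\bar m\|^2+\ell(\mathcal P)\right).$$

The remaining part is
$$\int mm_n\,d\mu-b(\mathcal P)-V_n/\sqrt n=J_1+J_2-J_3,$$
where
$$\begin{aligned}
J_1&=\frac1n\sum_{i=1}^n\big(\bar m(X_i)-m(X_i)\big)\big(Y_i-\bar m(X_i)-m(X_i)\big),\\
J_2&=\sum_{A:N_A>0}\bar m_A\frac{n\mu(A)-N_A}{nN_A}E_A,\\
J_3&=\sum_A\mu(A)\bar m_A^2\big(\mathbb I_{\{N_A=0\}}-q_A\big).
\end{aligned}$$
The summands of $J_1$ are i.i.d. and centered, so $n\mathbb EJ_1^2\le9C_0\|m-\bar m\|^2$. By Lemma 7,
$$n\mathbb EJ_2^2\le\frac{2C_0^2}n\sum_A\mathbb E\frac{(N_A-n\mu(A))^2}{N_A+1}\le4C_0^2\ell(\mathcal P).$$
The indicators in $J_3$ have nonnegative weights and nonpositive covariances, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. Hence
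$$n\mathbb EJ_3^2\le C_0^2\sum_An\mu(A)^2e^{-n\mu(A)}\le C_0^2\ell(\mathcal P),$$
and (22) follows.

**Proof of (23).**
Tile $\mathbb R^d$ by cubes $D$ of diameter $h$, and let $l_D$ be the number of cells that meet $D$. The cube $D$ lies in a ball of radius $h/2$. The successive leaves that meet this ball cover it independently with probability $3^{-d}$. So $l_D$ is dominated by a geometric variable, and $\mathbb El_D^2\le C$.

Put $\gamma_n=\sum_D\min\{\mu(D),1/n\}$. For every $M\ge1$,
$$\gamma_n\le\frac{CM^d}{nh^d}+\mu\{x:|x|>M\},$$
so $\gamma_n\to0$. By subadditivity, $\ell(\mathcal P)\le\sum_D\min\{\mu(D),l_D/n\}$. Thus $\mathbb E\ell(\mathcal P)\le C\gamma_n\to0$.

By (21), $S^*-b(\mathcal P)=\sum_D(Z_D+Z_D')$ with
$$Z_D=\int_D(m-\bar m)^2d\mu,\qquad Z_D'=\sum_A\mu(A\cap D)\bar m_A^2q_A.$$
The cells that meet $D$ are determined by the leaves whose centers lie within distance $3h$ of $D$. The terms belonging to two cubes more than $6h$ apart are therefore independent, and
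$$\mathbb Var(b(\mathcal P))\le C\sum_D\mathbb E\{Z_D^2+Z_D'^2\}.$$
By Cauchy–Schwarz, $Z_D^2\le p_n\int_D(m-\bar m)^4d\mu$. Also $Z_D'\le C_0\min\{\mu(D),l_D/n\}$, so $nZ_D'^2\le C_0^2l_D^2\min\{\mu(D),1/n\}$. Summing over $D$ proves (23).

**Proof of (24).**
It suffices to take $t'=t+v$ with $|v|\le h$. We treat the two subtracted terms in (21) separately.

Write $e(t)$ for the value of $\|m-\bar m\|^2$ on $\mathcal G_t$. For $A\in\mathcal G_t$, let $c_A=\bar m_A$ if $\mu(A)>0$, and otherwise let $c_A$ be any value of $m$ on $A$. Cell means minimize the squared error, so
$$e(t+v)\le\sum_A\int_{A+v}(m-c_A)^2d\mu\le e(t)+C\omega(h)^2\sum_A\mu((A+v)\setminus A)\le e(t)+C\omega(h)^2\frac{|v|}h.$$
The same holds with $t$ and $t+v$ interchanged.

The last term of (21) is $\sum_A\Psi(\mu(A),\nu(A))$, where $\Psi(p,w)=w^2(1-p)^n/p$ and $\Psi(0,0)=0$. On the set $|w|\le p\le1$, the function $\Psi$ is Lipschitz, and its partial derivatives are at most $2(1+np)(1-p)^{n-1}$ in absolute value. By (7), $\sup_A\sqrt f\le\inf_A\sqrt f+Ch$. So when a cell $A$ moves at unit speed, $p=\mu(A)$ and $w=\nu(A)$ change at a speed of at most
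$$Ch^{d-1}\sup_Af\le C\left(p/h+h^{d+1}\right).$$
The corresponding value of $\Psi$ thus changes at a speed of at most $C(1/(nh)+h^{d+1})$. At most $Ch^{-d}$ cells meet the support of $f$, and (24) follows. This completes the proofs of Theorems 2 and 3. ∎

**Proof of Corollary 4.**
The conditions are sufficient by Theorems 2 and 3. For necessity, let $\xi$ be a random sign independent of $X$.

(i) Suppose that $\lambda_n\ge\lambda>0$ on an infinite set $\mathcal N$. For $Y=m(X)+\xi$ with $m\in\mathcal H_\omega$, we have $\sigma^2\le3\sup|m|^2$. The set in Theorem 1 is dense, so it contains an $m$ with $0<\sigma^2<c^3\lambda$. If (3) held, Chebyshev's inequality for the limit law would give
$$\limsup_{n\to\infty}\mathbb P\{\sqrt n\,|S_n-\mathbb ES_n|>c\sqrt\lambda\}\le\frac{\sigma^2}{c^2\lambda}<c,$$
which contradicts (9).

(ii) If $nh_n^d/T_n$ is unbounded, choose $n_1<n_2<\cdots$ such that the minimum in (8) is at least $32^j$ at $n=n_j$. Then
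$$\omega(\delta)=\sqrt\delta+\sum_{j\ge1}2^{-j}\min\{1,\delta/h_{n_j}\}$$
is a modulus with $\lambda_{n_j}\ge2^j$. Theorem 1 with $\mathcal N=\{n_1,n_2,\dots\}$ provides a continuous $m$ for which no centering gives tightness. ∎

We close with the two elementary facts that were needed.

**Lemma 6** *Let $w=(w_{jz})$ be a finite real array, and let $s_j'$ and $s_z$ be independent random signs. Then $Z=\sum_{j,z}s_j's_zw_{jz}$ satisfies $\mathbb P\{|Z|\ge\|w\|_2/2\}\ge1/16$.*

**Proof.** We have $\mathbb EZ^2=\|w\|_2^2$. Put $Z_j=\sum_zs_zw_{jz}$. The fourth moment of a weighted sum of random signs is at most three times its squared variance. Together with Minkowski's inequality, this gives
$$\mathbb EZ^4\le3\,\mathbb E\Big(\sum_jZ_j^2\Big)^2\le3\Big(\sum_j(\mathbb EZ_j^4)^{1/2}\Big)^2\le9\|w\|_2^4.$$
The Paley–Zygmund inequality for $Z^2$ yields the lower bound $(3/4)^2/9=1/16$. ∎

**Lemma 7** *If $N$ is binomial with parameters $(n,p)$, then*
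$$\mathbb E\frac1{N+1}\le\min\left\{1,\frac1{np}\right\}\qquad\text{and}\qquad\mathbb E\frac{(N-np)^2}{N+1}\le\min\{np,2\}.$$

**Proof.** The first expectation equals $(1-(1-p)^{n+1})/((n+1)p)$. The second is at most $\mathbb Var(N)\le np$. With $y=np+1$, it also equals $y^2\,\mathbb E\{1/(N+1)\}-y\le y/(np)$, which is at most $2$ when $np\ge1$. ∎
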